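\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bad}{\mathcal{B}}

\begin{document}

\title{A Short Regret Analysis for Multi-User MABs with User Dependent Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Magesh and Veeravalli proposed the decentralized MUMAB algorithm for multi-user bandits with user dependent rewards. Their theorem states that, when a lower bound on the optimality gap is known, its expected regret over $T$ slots is $O(\log T)$ for any number of optimal matchings. We give a short proof of this theorem, for the same algorithm and parameters. A single potential is at least one whenever the users fail to play an optimal matching, and its expectation is more than halved in every epoch.
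\end{abstract}

\section{Introduction}

Radios that share a band without a controller have to learn which channels are good while keeping out of each other's way. This is commonly modeled as a multi-user multi-armed bandit, in which each channel is an arm and users who pick the same arm collide and earn nothing.

When all users see the same mean rewards, they only need to spread out over the best channels. The musical chairs procedure of \cite{mc} achieves this by random hopping. The work in \cite{sic} shows that the users can also exchange messages by colliding on purpose.

When the means depend on the user, an assignment problem has to be solved. The policies in \cite{nayyar} alternate exploration phases of fixed length with exploitation phases of doubling length, and assume that the users can take turns and communicate at a cost. Logarithmic regret for a unique optimal matching is obtained in \cite{tibrewal} using channel sensing, and in \cite{metc} using collisions. The decentralized MUMAB algorithm of Magesh and Veeravalli \cite{mv} allows several optimal matchings when the gap is known. The later work in \cite{beacon} needs no knowledge of the gap and has a better dependence on it, but uses a more elaborate algorithm.

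In this work, we simplify the proof of the theorem of \cite{mv}. The original proof, which is the only one we know for this algorithm, treats two kinds of failure separately. Missing IDs are handled through a lemma from \cite{sic}. Inaccurate estimates are handled by conditioning on the random epoch in which the IDs were obtained, and convolving its distribution with a tail bound. Our observation is that this distinction is unnecessary. An epoch without IDs is just an epoch in which no evidence is gathered against the suboptimal matchings. We measure the evidence by one potential and examine one epoch. The second failure event, the distribution of the fixing epoch and the convolution all disappear, and one geometric series remains.

The tools are classical. Sums of exponentials are the standard potentials of online learning \cite{cbl}, and raising a union bound to a power at most one is Gallager's device from coding theory \cite{gallager}. The elementary estimate for musical chairs is that of \cite[Lemma 1]{sic}, and we include its proof.

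\section{System Model}

There are $K$ users and $M\ge K$ channels. In slot $t$, user $j$ picks a channel $a_{t,j}\in[M]$. If it is alone on channel $m$, it receives a reward $X_{t,j}(m)\in[0,1]$ with mean $\mu_j(m)$. Otherwise it receives zero. The reward matrices $X_t$ are i.i.d.\ over time. The algorithm of \cite{mv} reads a zero reward as a collision, so it presupposes that users can recognize their own collisions, and we assume this too.

A matching $\ba=(a_1,\dots,a_K)$ is a list of distinct channels, and its value is $J(\ba)=\sum_j\mu_j(a_j)$. Let $J_1>J_2$ be the two largest distinct values of $J$. Their existence implies $M\ge2$. The users know a number $\Delta$ with
\[
0<\Delta\le\frac{J_1-J_2}{2M}.
\]
Fix any one optimal matching $\ba^*$, and let $\bad$ be the nonempty set of matchings with $J(\ba)<J_1$. The expected regret is
\[
R(T)=TJ_1-\E\Bigg[\sum_{t=1}^T\sum_{j=1}^K\mu_j(a_{t,j})\,\eta_{t,j}\Bigg],
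\]
where $\eta_{t,j}$ is $0$ if user $j$ collides in slot $t$ and $1$ otherwise. Omitting $\eta_{t,j}$, as the formula in \cite{mv} does, only lowers $R(T)$.

\section{Algorithm}

We recall the algorithm of \cite{mv}, filling in scheduling details that are left open there. The users start together and do not know $T$. The parameters are two positive integers $T_f$ and $\gamma$.

\begin{algorithm}
\For{$\ell=1,2,\dots$}{
\textbf{Exploration:} Unless an earlier attempt succeeded, try to obtain IDs. If all users have IDs, sample each channel $\gamma$ times.\\
\textbf{Matching:} If all users have IDs, exchange rounded sample means and agree on a best matching for them.\\
\textbf{Exploitation:} Play this matching for $2^\ell$ slots (without IDs, play arbitrarily).
}
\caption{Decentralized MUMAB \cite{mv}}
\end{algorithm}

An attempt to obtain IDs starts with $T_f$ slots of musical chairs. Each user picks uniformly random channels until it is alone on one. It is then \emph{fixed}: it stays there and takes the channel number as its ID. Fixed users therefore have distinct IDs. For the next $M$ slots the unfixed users occupy channel 1, while the user with ID $i$ plays channel 1 in the $i$th slot and channel 2 otherwise. It collides on channel 1 exactly when some user is unfixed, so everyone learns whether the attempt succeeded.

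We call an epoch \emph{active} if an attempt succeeded in it or earlier. An active epoch has $\gamma$ sampling sweeps. A sweep lasts $M$ slots, in which every user runs cyclically through the channels starting from its ID, so no collisions occur. Let $n_\ell$ be $\gamma$ times the number of active epochs up to and including $\ell$. For an active epoch $\ell$, let $\hat\mu_{\ell,j}(m)$ be the average of the $n_\ell$ samples that user $j$ has of channel $m$, and let $\hat J_\ell(\ba)=\sum_j\hat\mu_{\ell,j}(a_j)$.

In the matching phase the IDs $1,\dots,M$ take turns. A user announces a digit $h\in[M]$ by staying on channel $h$ while the others make a sweep. Each of them collides exactly once, on channel $h$. A sweep without a collision shows that the ID is unused, and that ID is skipped. The interval $[0,1]$ is cut into $M^r$ equal cells, where $r=\lceil\log_M(1/\Delta)\rceil$, and the cell of each sample mean is announced with $r$ digits. Every user, including the sender, replaces the mean by the midpoint of its cell. All users thus find the same set of best matchings. To break ties, each user in turn announces its channel in one of the remaining best matchings, and those that disagree are discarded.

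Rounding moves each mean by at most $\Delta/2$. Hence the matching $\ba$ played in an active epoch $\ell$ satisfies
\begin{equation}\label{eq:choice}
\hat J_\ell(\ba)\ge\hat J_\ell(\ba^*)-K\Delta .
\end{equation}
The first two phases of any epoch together take at most
\[
D=T_f+M+\gamma M+KM^2r+M^2
\]
slots, where the last term covers unused IDs and ties. The analysis uses nothing about the matching phase except \eqref{eq:choice} and its bounded length.

\section{Regret Analysis}

We use Hoeffding's lemma \cite{hoeffding} in the following form. If $Y$ is a constant plus at most $N$ independent random variables, each confined to an interval of length one, then for all real $\lambda$,
\begin{equation}\label{eq:hoeffding}
\E e^{\lambda Y}\le\exp\big(\lambda\,\E Y+N\lambda^2/8\big).
\end{equation}
The first theorem is that of \cite{mv}, with the parameters chosen there. Theorem~\ref{thm:dep} covers dependence between users.

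\begin{theorem}\label{thm:main}
Let the rewards of different users be independent, and let $T_f\ge M\ln(20K)$ and $\gamma\ge1/(2\Delta^2)$. Then for every $T\ge1$ the decentralized MUMAB algorithm satisfies
\begin{equation}\label{eq:bound}
R(T)\le KD\log_2(T+1)+6KM^2 .
\end{equation}
In particular, $R(T)=O(\log T)$.
\end{theorem}

\begin{proof}
Give each $\ba\in\bad$ the score
\[
S_\ell(\ba)=n_\ell\big(\hat J_\ell(\ba)-\hat J_\ell(\ba^*)+M\Delta\big),
\]
taken to be zero when $n_\ell=0$, and define
\[
Z_\ell=\Big(\sum_{\ba\in\bad}e^{2\Delta S_\ell(\ba)}\Big)^{2/M}.
\]
Since $|\bad|\le M^M$, we have $Z_0\le M^2$.

\begin{enumerate}
\item \emph{If the users do not play an optimal matching throughout exploitation phase $\ell$, then $Z_\ell\ge1$.} If the epoch is inactive, all scores are zero. If it is active, the matching played lies in $\bad$ and has a nonnegative score by \eqref{eq:choice}.

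\item \emph{We have $\E Z_\ell\le\frac37\,\E Z_{\ell-1}$.} In each slot of musical chairs, the other users leave at least one channel free, and an unfixed user picks it with probability $1/M$. So, given any history of the earlier epochs, epoch $\ell$ is inactive with probability at most $K(1-1/M)^{T_f}\le1/20$. In that case $Z_\ell=Z_{\ell-1}$.

If the epoch is active, condition on everything before its first sweep. The increment $Y=S_\ell(\ba)-S_{\ell-1}(\ba)$ has mean $\gamma(J(\ba)-J_1+M\Delta)\le-\gamma M\Delta$. Once the terms with $a_j=a_j^*$ are cancelled, $Y$ is a constant plus a signed sum of at most $2\gamma M$ independent rewards. By \eqref{eq:hoeffding},
\[
\E e^{2\Delta Y}\le e^{-2\gamma M\Delta^2+\gamma M\Delta^2}\le e^{-M/2}.
\]
Summing over $\ba$ and applying Jensen's inequality to the concave function $x^{2/M}$, we see that the conditional mean of $Z_\ell$ is at most $Z_{\ell-1}/e$. The claim follows because $\frac1{20}+\frac1e<\frac37$.
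\end{enumerate}

By these two facts, the expected number of suboptimal exploitation slots is at most
\[
\sum_{\ell\ge1}2^\ell\,\E Z_\ell\le M^2\sum_{\ell\ge1}(6/7)^\ell=6M^2 .
\]
Epoch $\ell$ cannot start before slot $2^\ell-1$, so at most $D\log_2(T+1)$ of the first $T$ slots belong to the other two phases. A slot costs at most $K$, which gives \eqref{eq:bound}.
\end{proof}

With the smallest admissible $T_f$ and $\gamma$, the length $D$ is at most the coefficient $\frac{M}{2\Delta^2}+KM^3\log_M\frac1\Delta+4M^3$ of $\log T$ in \cite{mv}. The factor $K$ is absent there because each slot is charged one unit, although all $K$ users may lose their rewards.

The proof also accounts for rounding. Display (6) of \cite{mv} gives the whole tolerance $\Delta$ to the sampling error, although rounding may use half of it. With tolerance $\Delta/2$, that calculation gives a bound of order $e^{-\ell/4}$, which does not offset $2^\ell$.

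If $\gamma$ is doubled, the same argument needs no independence between users.

\begin{theorem}\label{thm:dep}
If $T_f\ge M\ln(20K)$ and $\gamma\ge1/\Delta^2$, then \eqref{eq:bound} holds under arbitrary dependence among the rewards within a slot.
\end{theorem}

\begin{proof}
Write $\varepsilon_{\ell,j}=\hat\mu_{\ell,j}-\mu_j$, and score the user-channel pairs in place of the matchings:
\begin{align*}
S_\ell(j,m)&=n_\ell\big(\varepsilon_{\ell,j}(m)-\varepsilon_{\ell,j}(a_j^*)-\Delta\big),\\
Z_\ell&=\sum_{j,m}e^{2\Delta S_\ell(j,m)} .
\end{align*}
Scores are again zero when $n_\ell=0$, so $Z_0=KM\le M^2$. If an active epoch plays $\ba\in\bad$, then \eqref{eq:choice} gives
\[
\sum_jS_\ell(j,a_j)\ge n_\ell\big(J_1-J(\ba)-2K\Delta\big)\ge0 ,
\]
so $Z_\ell\ge1$. In an active epoch, the increment $Y$ of a score has conditional mean $-\gamma\Delta$. It involves at most $2\gamma$ rewards of a single user, which come from different slots and are therefore independent. By \eqref{eq:hoeffding}, $\E e^{2\Delta Y}\le e^{-\gamma\Delta^2}\le1/e$, so the conditional mean of $Z_\ell$ is at most $Z_{\ell-1}/e$. Inactive epochs and the final count are treated exactly as before.
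\end{proof}

\begin{remark}
The two theorems cannot be merged: with $\gamma=\lceil1/(2\Delta^2)\rceil$ and dependent users, the regret can grow as a power of $T$. Take $K=100$, $M=101$, $\Delta=M^{-2}$, $c=203/198$, and i.i.d.\ uniform signs $\xi_t$. User $j<K$ earns $\frac12+c\Delta+0.48\,\xi_t$ on channel $j$ and $\frac12-c\Delta+0.48\,\xi_t$ on channel $j+1$. User $K$ earns $\frac12$ on channel $K$ and $\frac12+\Delta$ on channel 1. All other rewards are $\frac14$. The unique optimum is $(1,\dots,K)$, and the second best matching is $(2,\dots,K,1)$, at gap $2M\Delta$.

With positive probability every user $j$ gets ID $j$ in the first slot. The users $j<K$ then sample channel $j$ in one common set of slots, and channel $j+1$ in another. Let $x=9\Delta/8$, and suppose that up to epoch $\ell$ the signs average at most $-x$ on the first set and at least $x$ on the second. Since $\frac12$ is the midpoint of a cell of width $\Delta$ and $c-0.54<\frac12$, the rounded means strictly favor the second best matching over the optimum. By Cram\'er's theorem \cite{dz}, the average of $n$ uniform signs is at least $x$ with probability $e^{-nI+o(n)}$, where $I=\sum_{k\ge1}x^{2k}/(2k(2k-1))$. Here $2\gamma I<0.64<\ln2$. The expected regret of epoch $\ell$ is thus at least a constant times $(2e^{-0.64})^\ell$ for large $\ell$, and this grows exponentially.
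\end{remark}

\section{Conclusion}

We have derived the logarithmic regret of the decentralized MUMAB algorithm from one contraction inequality, which accounts for missing IDs, sampling noise, rounding and ties together. The proof also covers $K=M$, the case simulated in \cite{mv}. It would be interesting to know whether a similar potential can shorten the analysis of algorithms that do not know the gap, such as the one in \cite{beacon}.

\end{document}
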